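# Polynomial-Time Learning of Linear Treatment Rules from Censored Data under Bounded Multiplicative Misspecification

Claude

*Autonomous unpublished manuscript*

## Summary

Classification-based estimators of treatment rules are meant to tolerate a misspecified effect size and to be cheap to compute. We determine how far these aims are compatible when the gain in restricted mean survival is an unknown monotone function of a linear score, and the score is multiplied by an arbitrary function of the covariates with values in $[1,\kappa]$. We assume bounded norms and a geometric noise condition; the dimension and the covariate distribution are otherwise unrestricted. Let $\rho=(\kappa^{1/2}-1)/(\kappa^{1/2}+1)$ and $\Gamma_n=[\log n\,\min\{\log n,\log(1/\rho)\}]^{1/2}$. For randomized trials with conditionally independent censoring, we construct a linear rule, computable in nearly quadratic time without knowledge of $\kappa$, whose expected regret is $O\{\exp(-c\Gamma_n)\}$ if either the censoring model or the survival model is estimated at a polynomial rate. For bounded $\kappa$, the order of the exponent is optimal among statistical query methods with polynomial resources. For each fixed $\kappa>1$ their optimal regret is therefore $\exp[-\Theta\{(\log n)^{1/2}\}]$, although exhaustive search has a polynomial rate. Any polynomial-time method with a dimension-free polynomial rate would solve the $N$-dimensional noisy parity problem in time $2^{O(\sqrt N)}$.

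**Keywords:** Calibration; Censored data; Computational lower bound; Doubly robust estimator; Individualized treatment rule; Risk bound.

## 1. Introduction

An optimal treatment rule depends only on the sign of the conditional treatment effect. Regression methods estimate the whole effect, so a wrong model for its size can produce a wrong rule (Qian & Murphy, 2011). Outcome weighted learning targets the sign through weighted classification and uses the hinge loss to make computation feasible (Zhao et al., 2012). Zhao et al. (2015) developed a doubly robust version for censored survival times. Their four main simulation scenarios have a common structure: the optimal rule is linear, but prognostic factors and the end of follow-up multiply the linear score by a bounded positive function of the covariates. If that function is left completely unspecified, how well can a computationally feasible method learn the rule?

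Existing theory does not answer this question. Maximizing an estimated value over linear rules has good statistical properties (Kitagawa & Tetenov, 2018; Athey & Wager, 2021), but known exact algorithms take time exponential in the dimension. Bounds for kernel surrogates contain an approximation error that deteriorates with the dimension unless strong smoothness or separation is assumed (Zhao et al., 2015; Wang, 2026). The dimension-free method of Shalev-Shwartz et al. (2011) needs a sample size exponential in the inverse margin, which gives a logarithmic rate here. Polynomial rates are available for an exact monotone single-index model (Kalai & Sastry, 2009; Kakade et al., 2011), but guarantees under misspecification retain an error that does not vanish (Gollakota et al., 2023).

The closest results concern classification with Massart noise. Distribution-free polynomial-time algorithms reach the error of the noisiest admissible model, which need not be the Bayes error (Diakonikolas et al., 2019; Chen et al., 2020; Chandrasekaran et al., 2025). Chen et al. (2020) also showed that reaching the Bayes error requires superpolynomially many statistical queries. Diakonikolas et al. (2021) obtained matching quasi-polynomial bounds for Gaussian covariates.

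We obtain matching bounds for arbitrary covariate distributions, assuming bounded norms, a geometric noise condition and a bounded multiplicative factor. Our estimator calibrates a forecast of the treatment effect and then converts it to a linear rule. For a small relative misspecification $\varepsilon\ge1/n$, its regret is of order at most
$$
\exp[-c\{\log n\,\log(1/\varepsilon)\}^{1/2}].
$$
The exponent is proportional to the geometric mean of $\log(1/\varepsilon)$, which measures the quality of the regression model, and $\log n$, which measures what unlimited computation achieves. The bound holds if either working model is estimated at a polynomial rate. Under conditions on the hazards and on early dropout, the rate for fixed $\varepsilon$ is attained with no working model. We show that statistical query methods with polynomial resources can improve only the constant $c$, and give a slightly weaker conditional bound for all polynomial-time methods. The lower bounds allow the dimension to grow with $n$.

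## 2. Methodology

### 2·1. Value function and regret

Let $X$ take values in a subset $\mathcal X$ of the unit ball of $\mathbb R^d$; one coordinate may serve as an intercept. Treatment $A\in\{-1,1\}$ is randomized with known probabilities $\pi(a;X)\ge\eta>0$. Time is scaled so that the study ends at 1. With survival time $\tilde T$ and censoring time $C$, put $T=\min(\tilde T,1)$. We observe $X$, $A$, $Y=\min(T,C)$ and $\Delta=I(T\le C)$.

The value of a rule $\mathcal D:\mathcal X\to\{-1,1\}$ is the mean of $T$ when treatment follows $\mathcal D$. Write
$$
\delta(x)=E(T\mid A=1,X=x)-E(T\mid A=-1,X=x).
$$
The optimal rule is $\operatorname{sign}\delta$, with $\operatorname{sign}(0)=1$. The value lost by using $\mathcal D$ is the regret
$$
\mathcal R(\mathcal D)=E[\,|\delta(X)|\,I\{\mathcal D(X)\delta(X)<0\}]. \tag{1}
$$

### 2·2. Pseudo-outcomes for censored data

Let $S_C(t\mid a,x)$ be the conditional survival function of $C$, and let $Q(t\mid a,x)=E(T\mid T\ge t,A=a,X=x)$, set to 1 if the conditioning event is null. Working estimates are fitted on an independent sample. We require that $\hat S_C$ be right-continuous, nonincreasing from 1 and at least $\eta$ on $[0,1]$, and that $\hat Q$ be nondecreasing with values in $[0,1]$. Suppressing the arguments $(A,X)$, define
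$$
R=\frac{\Delta Y+(1-\Delta)\hat Q(Y)}{\hat S_C(Y)}-\int_{(0,Y]}\hat Q\,d(1/\hat S_C),\qquad Z=\frac{\eta^2AR}{\pi(A;X)}. \tag{2}
$$
Then $|R|\le1/\eta$ and $|Z|\le1$. The variable $R$ is the doubly robust transformation of Rubin & van der Laan (2007). Its augmentation term has the opposite sign to that displayed in equation (5) of the author manuscript of Zhao et al. (2015), so we verify the property that we need. All proofs are in the Appendix.

**Lemma 1.** *Suppose that $\tilde T$ and $C$ are continuously distributed and independent given $(A,X)$. For a universal constant $c'$,*
$$
|E(R-T\mid A,X)|\le \frac{c'}{\eta}\min\Big(\sup_{t\le1}|\hat S_C-S_C|,\ \sup_{t\le1}|\hat Q-Q|\Big).
$$

A second pseudo-outcome uses no working model. With $t_n=n^{-2/9}$ and $L$ an upper bound on the hazard of $\tilde T$, let
$$
Z=-\frac{A\,\Delta\, I(Y\le t_n)}{L\,t_n\,\pi(A;X)}. \tag{3}
$$
It compares the arms before dropout has had time to distort them. Horowitz (1999) used short durations in a similar way to handle unobserved frailty.

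### 2·3. Calibrated learning of the rule

Let $(X_i,Z_i)$ $(i=1,\ldots,2n)$ be the covariates and pseudo-outcomes. We use the kernel $K(x,x')=(2-x^{\mathrm T}x')^{-1}$ of Shalev-Shwartz et al. (2011), with reproducing kernel Hilbert space $\mathcal H$. Put $m=\lceil n^{1/3}\rceil$ and $h_j(p)=\max(1-|mp-j|,0)$ for $j=-m,\ldots,m$. These functions sum to one on $[-1,1]$.

*Step 1.* Set $g_{j,0}=0\in\mathcal H$ for every $j$. Perform Steps 2 and 3 for $i=1,\ldots,n$.

*Step 2.* Let $H_i(x,p)=\sum_jh_j(p)g_{j,i-1}(x)$. If $H_i(x,1)\ge0$, put $p_i(x)=1$. Otherwise, if $H_i(x,-1)\le0$, put $p_i(x)=-1$. In the remaining case let $p_i(x)$ be a root of $H_i(x,\cdot)$, found by bisection over the grid and linear interpolation.

*Step 3.* With $P_i=p_i(X_i)$, set $g_{j,i}=g_{j,i-1}+h_j(P_i)(Z_i-P_i)K(X_i,\cdot)$.

*Step 4.* Form the majority vote $\tilde{\mathcal D}(x)=\operatorname{sign}\{\sum_{i\le n}\operatorname{sign}p_i(x)\}$.

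*Step 5.* Set $\vartheta_{n+1}=0$. For $i=n+1,\ldots,2n$, let $\vartheta_{i+1}$ be the projection onto the unit ball of
$$
\vartheta_i+n^{-2/3}Z_iX_i\,I\{\operatorname{sign}(\vartheta_i^{\mathrm T}X_i)\ne\tilde{\mathcal D}(X_i)\}.
$$
Draw $\hat\theta$ uniformly from $\vartheta_{n+1},\ldots,\vartheta_{2n}$ and return $\hat{\mathcal D}(x)=\operatorname{sign}(\hat\theta^{\mathrm T}x)$.

Step 3 changes at most two of the functions $g_j$. Hence $p_1(x),\ldots,p_n(x)$ can be computed together in $O\{n(d+\log n)\}$ operations, and the whole procedure takes $O\{n^2(d+\log n)\}$. It has no parameter to tune, and negative values of $R$ need no adjustment.

Steps 1–3 are a form of defensive forecasting (Vovk et al., 2005; Kakade & Foster, 2008), and their guarantee is related to low-degree multicalibration (Gopalan et al., 2022). Step 5 adapts the idea of Chen et al. (2020) of training a linear classifier where it disagrees with a given one. Our contribution to the upper bound is to show that calibration controls regret under multiplicative misspecification, and at what rate.

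## 3. Theoretical Results

We make two assumptions about the treatment effect.

**Assumption 1.** There are a vector $\theta$ with $\|\theta\|\le1$, a measurable $w:\mathcal X\to[1,\kappa]$ and a nondecreasing $\mu$ with $\mu(0)=0$ such that $\delta(x)=\mu\{w(x)\theta^{\mathrm T}x\}$.

**Assumption 2.** For some $c_0,q>0$ and all $\gamma>0$, $E\{|\delta(X)|I(|\theta^{\mathrm T}X|\le\gamma)\}\le c_0\gamma^q$.

None of $\theta,w,\mu,\kappa,c_0,q$ is known, and $w$ need not be continuous, so $\delta$ itself cannot be estimated uniformly over the model. Assumption 1 parallels the heteroscedastic binary choice model that motivates maximum score estimation (Manski, 1975). Assumption 2 is a version of the geometric noise condition of Steinwart & Scovel (2007); our $q$ corresponds to $qd$ in their notation and in that of Zhao et al. (2015). If $\mu$ is Lipschitz, it holds with $q=1$ for every covariate distribution.

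For example, suppose that $\Lambda(\tilde T)=f(X)+A\theta^{\mathrm T}X+v(X)\epsilon$. Here $\Lambda$ is strictly increasing, $f$ and $\log v$ are arbitrary bounded functions, and $\epsilon$ is an independent error with a bounded, continuous, positive density. Then $E(T\mid a,x)=\Psi\{f(x)+a\theta^{\mathrm T}x,v(x)\}$, where
$$
\Psi(y,v)=\int_0^1\operatorname{pr}[\epsilon>\{\Lambda(t)-y\}/v]\,dt.
$$
Since $\partial\Psi/\partial y$ is continuous and positive, the mean value theorem gives both assumptions with linear $\mu$. After rescaling, this covers the Cox and accelerated failure time models in the four main scenarios of Zhao et al. (2015).

Throughout, let
$$
\rho=\frac{\kappa^{1/2}-1}{\kappa^{1/2}+1},\qquad \Gamma(y)=[\,y\min\{y,\log(1/\rho)\}]^{1/2},\qquad \Gamma_n=\Gamma(\log n).
$$

The following lemma is the main step in the upper bound.

**Lemma 2.** *Under Assumption 1, for every $p\in[0,1]$, odd integer $k\ge1$ and $\gamma\in(0,2^{1/2}]$, there is $G\in\mathcal H$ with $\|G\|\le2^{1/2}(2^{1/2}/\gamma)^k$ such that*
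$$
\{\delta(x)-p\}G(x)\ge|\delta(x)|\,I(\theta^{\mathrm T}x\le-\gamma)-4\rho^k\qquad(x\in\mathcal X).
$$

Thus, if patients with forecast $p\ge0$ include many who are harmed by treatment, their residuals are correlated with a function of moderate norm. Calibration excludes such correlations. The function $G$ does not approximate $\delta$ or its sign. It has to be small only on the range of scores where the sign of $\delta-p$ is uncertain, and the endpoints of that range have ratio $\kappa$. This is why the degree $k$ need not grow like a power of $1/\gamma$.

**Assumption 3.** Given any auxiliary sample used to construct $Z$, the pairs $(X_i,Z_i)$ are independent and identically distributed, and $\zeta(x)=E(Z\mid X=x)$ lies in $[-1,1]$. Averaging also over that sample, $E|\zeta(X)-\delta(X)|\le b$ and $E(Z^2)\le\sigma^2$, where $\sigma\ge1$.

**Theorem 1.** *Let Assumptions 1–3 hold, with $e_n=b+\sigma n^{-1/3}<1$. For every odd $k\geq 1$ and $\gamma\in(0,2^{1/2}]$,*
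$$
E\{\mathcal R(\tilde{\mathcal D})\}\le2c_0\gamma^q+16\rho^k+30(2^{1/2}/\gamma)^ke_n. \tag{4}
$$
*Moreover, there are $c,c'>0$, depending only on $(c_0,q)$, such that both $\tilde{\mathcal D}$ and the linear rule $\hat{\mathcal D}$ have expected regret at most $c'\exp[-c\,\Gamma\{\log(1/e_n)\}]$.*

The proof applies to any function $\delta:\mathcal X\to[-1,1]$ that satisfies the assumptions, with regret defined by (1). We use this in the two corollaries. Their constants do not depend on $d$.

**Corollary 1.** *Let Assumptions 1 and 2 and the conditions of Lemma 1 hold, and use pseudo-outcome (2). If either $E(\sup_{t\le 1}|\hat S_C-S_C|)$ or $E(\sup_{t\le 1}|\hat Q-Q|)$ is $O(n^{-\alpha})$ for some $\alpha>0$, then $E\{\mathcal R(\hat{\mathcal D})\}=O\{\exp(-c\Gamma_n)\}$, with $c>0$ not depending on $\kappa$.*

The other working estimate need not converge to any limit.

**Corollary 2.** *Suppose that, for some known $L\ge1$, some $\|\theta\|\le1$ and all $t\le1$, the conditional hazard of $\tilde T$ satisfies*
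$$
\lambda(t\mid a,x)\le L,\qquad \lambda(t\mid-1,x)-\lambda(t\mid1,x)=w(t,x)\,\theta^{\mathrm T}x,\qquad L^{-1}\le w(t,x)\le L,
$$
*and that $\operatorname{pr}(C<\tilde T\le t\mid A,X)\le Lt^2$. With pseudo-outcome (3), $E\{\mathcal R(\hat{\mathcal D})\}\le c'\exp\{-c(\log n)^{1/2}\}$, where $c,c'>0$ depend only on $(L,\eta)$.*

Corollary 2 does not require independent censoring. Its last condition holds, for large enough $L$, whenever the rate of dropout and the rate of failure after dropout are bounded.

We now turn to lower bounds. Fix $q$. Let $\mathcal P(\kappa)$ be the class of trials, in any dimension, that have $\pi=1/2$, no censoring before time 1, and satisfy Assumptions 1 and 2 with $c_0=1$. In this class $Z=2AT$ satisfies Assumption 3 with $b=0$ and $\sigma=2$. A lower bound over $\mathcal P(\kappa)$ applies to every larger class that permits censoring.

Fix $\alpha\ge1$. A *query method* accesses the trial through at most $n^\alpha$ adaptively chosen functions $\varphi$ of one observation, each with values in the unit ball of a separable Hilbert space. For each it receives an arbitrary vector within $n^{-\alpha}$ of $E(\varphi)$. It may randomize, perform unlimited further computation and return any rule. This is a vector-valued form of the statistical query model of Kearns (1998), and it covers algorithms driven by approximate means or gradients. Let $\mathcal R_n(\kappa)$ be the infimum, over query methods, of the worst expected regret over $\mathcal P(\kappa)$ and over admissible answers.

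**Theorem 2.** *Fix $\kappa_0>1$. There are $c,c',n_0>0$, depending only on $(\alpha,q,\kappa_0)$, such that for all $n\ge n_0$ and $1\le\kappa\le\kappa_0$,*
$$
\exp(-c'\Gamma_n)\le\mathcal R_n(\kappa)\le\exp(-c\,\Gamma_n).
$$
*The upper bound is attained by Steps 1–4 with each increment in Step 3 replaced by a query for its mean.*

The next result has no restriction to query methods. In the *noisy parity problem* of dimension $N$, one observes independent pairs $(\xi,y)$, with $\xi$ uniform on $\mathbb F_2^N$ and $y\in\{-1,1\}$. One must decide, with error probability at most $1/3$, whether $E(y\mid\xi)=0$ or $E(y\mid\xi)=(-1)^{\xi^{\mathrm T}\beta}/2$ for some unknown $\beta$. The best running time known to us is $2^{O(N/\log N)}$ (Blum et al., 2003).

**Theorem 3.** *Fix $\kappa>1$. Suppose that a method computes and evaluates its rule in time polynomial in $(n,d)$, and has expected regret at most $\varepsilon_n$ from $n$ observations on every trial in $\mathcal P(\kappa)$ with $d\le n$.*

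*(a) If $\varepsilon_n=O(n^{-c})$ for some $c>0$, then noisy parity can be solved in time $2^{O(\sqrt N)}$.*

*(b) If $\log(1/\varepsilon_n)/(\log n\log\log n)^{1/2}\to\infty$, then for every $c>0$ noisy parity can be solved in time $O(2^{cN/\log N})$.*

*Remark 1.* By Theorem 2, for a bounded sequence $\kappa_n$ query methods attain a polynomial rate if and only if $\kappa_n-1$ is polynomially small. A fixed relative misspecification of one per cent already gives an exponent of order $(\log n)^{1/2}$, and any larger fixed $\kappa$ changes only the constant.

*Remark 2.* For fixed $\kappa>1$ the difficult trials have linear $\mu$, a known covariate distribution and dimension $n^{o(1)}$. They satisfy the conditions of Corollary 2 with $L=16$, so the lower bounds also apply to that model when $L\ge16$.

## 4. Comparison with Existing Methods

Consider $\mathcal P(\kappa)$ with $Z=2AT$, and let $\mathbb P_n$ denote the sample mean. For a kernel $K_n$ bounded by 1, which may depend on $d$, consider minimizing
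$$
\mathbb P_n[\,2T\max\{1-Af(X),0\}]+\lambda_n\|g\|^2\qquad\text{or}\qquad \mathbb P_n\{Z-f(X)\}^2+\lambda_n\|g\|^2
$$
over $f=f_0+g$, with $f_0$ constant and $g$ in the space of $K_n$, and using the sign of the minimizer. The first is outcome weighted learning, to which the estimators of Zhao et al. (2015) reduce without censoring. The second is kernel regression of the pseudo-outcome. For exhaustive search, let $\phi_\gamma(u)=\max\{-1,\min(1,u/\gamma)\}$ and maximize $\mathbb P_n\{Z\phi_\gamma(\vartheta^{\mathrm T}X)\}$ over $\|\vartheta\|\le1$.

**Proposition 1.** *Let $q=1$, and fix $\kappa>1$ and $\alpha\in(0,1)$.*

*(a) For any nonrandom $K_n$ and $\lambda_n\ge n^{\alpha-1}$, each kernel method has worst-case expected regret over $\mathcal P(\kappa)$ at least $c\rho(\log n)^{-5/2}$ for all large $n$, where $c>0$ is universal.*

*(b) Exhaustive search with $\gamma=n^{-1/4}$ has worst-case expected regret $O(n^{-1/4})$.*

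Part (a) is in the spirit of the kernel lower bounds of Daniely et al. (2014), and part (b) is a standard margin bound. Together they show that the proposed estimator improves on both kernel methods in the worst case by more than any power of $\log n$, and that the obstacle in Theorems 2 and 3 is computational.

## 5. Discussion

Under Assumptions 1 and 2, with fixed $\kappa>1$ and one working model estimated at a polynomial rate, a linear rule with regret $\varepsilon$ can be learned from $\exp[O\{\log^2(1/\varepsilon)\}]$ subjects, in time linear in the dimension. Query methods need resources of this order. The procedure and its analysis use covariates only through inner products, so the upper bounds also hold for scores in the unit ball of the reproducing kernel Hilbert space of any kernel bounded by 1.

Our bounds determine the order of the exponent but not its constant, and they do not match as $\kappa\to\infty$. The lower bounds require growing dimension and do not preclude polynomial rates in fixed dimension or for special covariate distributions. The results are worst-case and we report no numerical study. In particular, pseudo-outcome (3) discards most events, and its behaviour in trials of moderate size remains to be examined.

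## Appendix

### Proof of Lemma 1

Condition on $(A,X)$ and the working estimates. Let $S(t)=\operatorname{pr}(T\ge t)$ and $U=S_C/\hat S_C$. Since $S_C$ is continuous, $dU=\hat S_C^{-1}dS_C+S_C\,d(1/\hat S_C)$. Taking expectations in (2) gives
$$
E(R)=E\{TU(T)\}-\int_{(0,1]}S\hat Q\,dU .
$$
Substituting $U(T)=1+\int_{(0,T]}dU$ and using Fubini's theorem,
$$
E(R)-E(T)=\int_{(0,1]}S(Q-\hat Q)\,dU .
$$
The total variation of $U$ is at most $2/\eta$, which gives the bound in terms of $\hat Q-Q$.

For the other bound, $S(Q-\hat Q)$ is bounded by 1 and has variation at most 3. It is therefore a signed mixture of indicators of intervals, with total weight bounded by a universal constant. The integral of $dU$ over any interval is at most $2\sup|U-1|\le2\eta^{-1}\sup|\hat S_C-S_C|$ in absolute value. ∎

### Proof of Lemma 2

Write $u=\theta^{\mathrm T}x$ and set
$$
u_0=\kappa^{-1}\sup\{v\in[0,\kappa]:\mu(v)\le p\},\qquad u_1=\kappa(u_0+\gamma)-\gamma\ge\kappa u_0 .
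$$
By Assumption 1, $\delta(x)\le p$ if $u<u_0$, and $\delta(x)>p$ if $u>u_1$.

Let $r_1,\ldots,r_k$ be the zeros of the Chebyshev polynomial $\mathcal T_k$, transferred affinely from $[-1,1]$ to $[u_0,u_1]$. If $\kappa=1$, they all equal $u_0$. Define
$$
F(u)=\prod_{i=1}^k\frac{u-r_i}{\gamma+r_i},\qquad G(x)=F(\theta^{\mathrm T}x).
$$
Diakonikolas et al. (2020) also used Chebyshev polynomials to certify that a classifier is suboptimal, under conditions on the covariate distribution.

As $k$ is odd, $F$ is negative below $u_0$, positive above $u_1$, and at most $-1$ on $u\le-\gamma$. For $\kappa>1$, the affine map from $[u_0,u_1]$ onto $[-1,1]$ sends $-\gamma$ to $-(\kappa+1)/(\kappa-1)$. Since $F(-\gamma)=-1$, on $[u_0,u_1]$ we have
$$
|F|\le\Big\{\mathcal T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)\Big\}^{-1}=\frac{2}{\rho^k+\rho^{-k}}\le2\rho^k .
$$
For $\kappa=1$ the bound $|F|\le 2\rho^k$ holds because $F(u_0)=0$.

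Thus $(\delta-p)G$ is nonnegative when $u\notin[u_0,u_1]$ and at least $-4\rho^k$ otherwise. When $u\le-\gamma$ we have $\delta-p\le-|\delta|$, so $(\delta-p)G\ge|\delta|$.

Finally, $K(x,x')=\sum_{j\ge0}2^{-j-1}(x^{\mathrm T}x')^j$, so $x\mapsto(\theta^{\mathrm T}x)^j$ has norm at most $2^{(j+1)/2}$. Expanding $F$ and using $r_i\ge0$ and $\gamma\le2^{1/2}$,
$$
\|G\|\le2^{1/2}\prod_{i=1}^k\frac{2^{1/2}+r_i}{\gamma+r_i}\le2^{1/2}(2^{1/2}/\gamma)^k. \qquad∎
$$

### Proof of Theorem 1

*Calibration.* Step 2 ensures that $\{z-p_i(x)\}H_i\{x,p_i(x)\}\le0$ for all $x$ and all $z\in[-1,1]$. Since $K(x,x)\le1$ and $\sum_jh_j^2\le1$,
$$
\sum_j\|g_{j,i}\|^2\le\sum_j\|g_{j,i-1}\|^2+2(Z_i-P_i)H_i(X_i,P_i)+(Z_i-P_i)^2 .
$$
Given $X_i$ and all earlier data, the middle term has nonpositive mean, because $|\zeta|\le1$. Hence
$$
E\sum_j\|g_{j,n}\|^2\le4n\sigma^2. \tag{A1}
$$

*The majority vote.* For $j\ge0$, let $G_j$ be the function in Lemma 2 with $p=j/m$. Put $M=2^{1/2}(2^{1/2}/\gamma)^k$, so that $\sup|G_j|\le\|G_j\|\le M$. Since $I(P_i\ge0)\le\sum_{j\ge0}h_j(P_i)\le1$,
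$$
|\delta(X_i)|\,I(P_i\ge0,\ \theta^{\mathrm T}X_i\le-\gamma)\le4\rho^k+\sum_{j\ge0}h_j(P_i)\{\delta(X_i)-j/m\}G_j(X_i).
$$
Write $\delta-j/m=(\delta-\zeta)+(P_i-j/m)+(\zeta-P_i)$, take expectations and average over $i$. The first two parts contribute at most $Mb$ and $M/m$. In the third we may replace $\zeta(X_i)$ by $Z_i$. By the reproducing property and (A1), it contributes
$$
n^{-1}E\sum_{j\ge0}\langle g_{j,n},G_j\rangle\le2M\sigma\{(m+1)/n\}^{1/2}.
$$
As $m+1\le3n^{1/3}$, the total is at most $4\rho^k+5Me_n$.

Applying Lemma 2 to $-\delta$ and $-\theta$, and summing over $j\le0$, gives the same bound for the event $\{P_i<0,\ \theta^{\mathrm T}X_i\ge\gamma\}$. The function $p_i$ is independent of $X_i$, so Assumption 2 yields
$$
n^{-1}\sum_{i=1}^nE\{\mathcal R(\operatorname{sign}p_i)\}\le c_0\gamma^q+8\rho^k+10Me_n .
$$
Wherever $\tilde{\mathcal D}$ is wrong, at least half of the votes are wrong. This proves (4).

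Put $y=\log(1/e_n)$ and $\Gamma=\Gamma(y)\le y$. Let $k$ be the least odd integer not below $y/\Gamma$, so that $k\le3y/\Gamma$, and take $\gamma=2^{1/2}e^{-y/(2k)}$. Then
$$
\gamma\le2^{1/2}e^{-\Gamma/6},\qquad \rho^k\le e^{-\Gamma},\qquad (2^{1/2}/\gamma)^ke_n=e^{-y/2}\le e^{-\Gamma/2}.
$$
Hence $\varepsilon=E\{\mathcal R(\tilde{\mathcal D})\}$ is at most $c'e^{-c_1\Gamma}$, where $c_1=\min(q,3)/6$.

*The linear rule.* Let $\mathcal D_i(x)=\operatorname{sign}(\vartheta_i^{\mathrm T}x)$ and $I_i=I\{\mathcal D_i(X_i)\ne\tilde{\mathcal D}(X_i)\}$. Projection does not increase the distance to $\theta$. Expanding $\|\vartheta_{i+1}-\theta\|^2$ and summing gives
$$
n^{-1}\sum_{i=n+1}^{2n}E\{Z_iI_i(\theta-\vartheta_i)^{\mathrm T}X_i\}\le(n^{-1/3}+\sigma^2n^{-2/3})/2\le e_n .
$$
Replacing $Z_i$ by $\delta(X_i)$ changes the left side by at most $2b$.

Consider a point at which $\mathcal D_i$ and $\tilde{\mathcal D}$ disagree. If $\tilde{\mathcal D}\delta\ge0$ there, then $\delta(x)(\theta-\vartheta_i)^{\mathrm T}x\ge|\delta(x)||\theta^{\mathrm T}x|$. Otherwise this product is at least $-|\delta(x)|$. Every point at which $\mathcal D_i$ is wrong and $\tilde{\mathcal D}$ is not is a point of disagreement. Therefore, for any $\gamma>0$,
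$$
E\{\delta(X_i)I_i(\theta-\vartheta_i)^{\mathrm T}X_i\}\ge\gamma[E\{\mathcal R(\mathcal D_i)\}-c_0\gamma^q-\varepsilon]-\varepsilon .
$$
It follows that $E\{\mathcal R(\hat{\mathcal D})\}\le c_0\gamma^q+\varepsilon+(\varepsilon+3e_n)/\gamma$. Taking $\gamma=e^{-c_1\Gamma/2}$ completes the proof. ∎

### Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 1 to $\eta^2\delta$. We may take $\sigma=1$, and Lemma 1 with $\pi\ge\eta$ gives $b=O(n^{-\alpha})$. The claim follows because $\Gamma$ is increasing and $\Gamma(cy)\ge c\Gamma(y)$ for $0<c\le1$.

For Corollary 2, let $S(t\mid a,x)$ be the survival function of $\tilde T$. The mean value theorem for the exponential function gives
$$
S(t\mid1,x)-S(t\mid-1,x)=t\,\bar w(t,x)\,\theta^{\mathrm T}x,\qquad e^{-L}/L\le\bar w\le L .
$$
Hence $\delta_n(x)=\{S(t_n\mid1,x)-S(t_n\mid-1,x)\}/(Lt_n)$ satisfies Assumption 1 with $\kappa=L^2e^L$. As $|\delta_n(x)|\le|\theta^{\mathrm T}x|$, it satisfies Assumption 2 with $c_0=q=1$. Integrating the display over $t$ shows that $\delta$ has the sign of $\delta_n$ and that $|\delta|\le L^3e^L|\delta_n|$.

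In each arm, $\operatorname{pr}(\Delta=1,Y\le t_n\mid a,x)$ lies in $[0,Lt_n]$ and falls short of $1-S(t_n\mid a,x)$ by an amount in $[0,Lt_n^2]$. Thus $|\zeta|\le1$, $|\zeta-\delta_n|\le t_n$ and $E(Z^2)\le2/(\eta t_n)$. Theorem 1 applies to $\delta_n$ with $e_n=O(n^{-2/9})$. ∎

### A family of difficult trials

Given a covariate distribution and a function $\delta$ with $|\delta|\le1/4$, define an uncensored trial $P_\delta$ with $\pi=1/2$ as follows. Given $(a,x)$, the time $T$ is uniform on $(0,1)$ with probability $1/2-a\delta(x)$ and equals 1 otherwise. The treatment effect is then $\delta$. For any query $\varphi$,
$$
E_\delta(\varphi)-E_{\delta'}(\varphi)=E[\{\delta(X)-\delta'(X)\}\bar\varphi(X)], \tag{A2}
$$
where $\bar\varphi(x)=\frac12\sum_aa\{\varphi(x,a,1)-\int_0^1\varphi(x,a,t)\,dt\}$ has norm at most 2.

Let $\kappa>1$, and let $\ell$ be the least integer with $8\times4^{-\ell}\le\rho/2$. Then $3\le\ell\le3+\log(1/\rho)$. For a positive multiple $r$ of 2048, put
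$$
k=\ell r,\qquad k_0=k/256,\qquad N=kr/512 .
$$

*Removing low-order dependence.* Let $z$ be uniform on $\{-1,1\}^k$. Divide its coordinates into $\ell$ groups of size $r$, with means $\bar z_1,\ldots,\bar z_\ell$, and set $u(z)=1-2\prod_j\bar z_j$. Hiding a linear boundary by matching moments is the strategy of Diakonikolas et al. (2021). The product form lets us do this with a multiplicative perturbation that is exponentially small in $\ell$.

**Lemma A1.** *There is a function $v$ with $|v|\le8\times4^{-\ell}$ such that $\psi=(1+v)u-1$ is orthogonal to every polynomial in $z$ of degree at most $k_0$.*

*Proof.* Let $\mathcal B=\{\ell^{-1}\sum_j|\bar z_j|>1/4\}$. A union bound over the signs of the group means and Hoeffding's inequality give $\operatorname{pr}(\mathcal B)\le2^\ell e^{-k/32}\le e^{-k/64}$. Outside $\mathcal B$, the inequality between arithmetic and geometric means gives $|u-1|\le2\times4^{-\ell}$. Everywhere, $|u-1|\le2$.

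A polynomial $F$ of degree at most $k_0$ in independent uniform signs satisfies $\{E(F^2)\}^{1/2}\le e^{k_0}E|F|$ (O'Donnell, 2014, Theorem 9.22). By the Cauchy–Schwarz inequality,
$$
E(|F|I_{\mathcal B})\le e^{-k/256}E|F|\le4^{-\ell}E|F| .
$$
Consequently,
$$
|E\{(u-1)F\}|\le4\times4^{-\ell}E|F|,\qquad E|uF|\ge(1-2\times4^{-\ell})(1-4^{-\ell})E|F|\ge E|F|/2 .
$$
The linear functional $uF\mapsto-E\{(u-1)F\}$ is therefore well defined on a subspace of $L_1$ and has norm at most $8\times4^{-\ell}$. By the Hahn–Banach theorem it is represented by a function $v$ with that bound, and then $E(\psi F)=0$. ∎

Thus $|\psi|\le4$ and $\psi(z)=\sum_{|I|>k_0}\hat\psi_I\prod_{i\in I}z_i$.

*Encoding.* Draw $r\times N$ matrices $B_1,\ldots,B_k$ independently and uniformly over $\mathbb F_2$. The probability that some $\beta\ne0$ has $B_i\beta=0$ for at least $k_0$ indices is at most $2^{N+k-rk_0}\le2^{-3k}$. Fix matrices for which this does not happen. Then
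$$
\beta\mapsto(B_i\beta)_{i\in I}\ \text{ is injective whenever }|I|\ge k_0. \tag{A3}
$$

Each patient has $k$ independent factors $(\xi_i,\epsilon_i)$, uniform on $\mathbb F_2^r\times\{-1,1\}$. For $\beta\in\mathbb F_2^N$, put $z_i^\beta=\epsilon_i(-1)^{\xi_i^{\mathrm T}B_i\beta}$ and $\psi_\beta=\psi(z^\beta)$. Each $z^\beta$ is uniform on $\{-1,1\}^k$. The product $\prod_{i\in I}z_i^\beta$ is a character of the group of factor values. It determines $I$ through the $\epsilon_i$ and, if $|I|>k_0$, it determines $\beta$ by (A3). Hence the $2^N$ functions $\psi_\beta$ are mutually orthogonal.

*Covariates.* Let $x^{(j)}$ be the vector of level indicators of the $r$ factors in group $j$, multiplied by $r^{-1/2}$. Put $x=x^{(1)}\otimes\cdots\otimes x^{(\ell)}$. This unit vector determines the factors and has dimension $(r2^{r+1})^\ell\le4^k$.

Both $\bar z_j^\beta$ and the constant 1 are linear in $x^{(j)}$, with coefficient vectors of norm $2^{(r+1)/2}$. So $u(z^\beta)$ is linear in $x$, with coefficient norm at most $3\times2^{(k+\ell)/2}\le2^k$. Write $\theta_\beta^{\mathrm T}x=2^{-k}u(z^\beta)$, with $\|\theta_\beta\|\le1$, and define
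$$
s=2^{-(\lceil2q\rceil+1)k},\qquad \delta_\beta=s(1+\psi_\beta)=s\{1+v(z^\beta)\}u(z^\beta).
$$

Assumption 1 holds with linear $\mu$, since $(1+\rho/2)/(1-\rho/2)\le\kappa$. Nonzero values of $|u|$ are at least $r^{-\ell}\ge2^{-k}$. The expectation in Assumption 2 therefore vanishes for $\gamma<4^{-k}$, and is at most $5s\le4^{-qk}$ for all $\gamma$. Thus $P_{\delta_\beta}\in\mathcal P(\kappa)$.

In this trial the hazards are at most 3, and their difference is $2\delta_\beta/\{(1-t/2)^2-t^2\delta_\beta^2\}$. This equals $su(z^\beta)$ times a factor in $[1,16]$, as claimed in Remark 2.

Finally, $u=-1$ at $z=(1,\ldots,1)$. With $\nu=s2^{-k-1}$, every rule therefore satisfies
$$
\mathcal R_\beta(\mathcal D)=E\{\max(-\delta_\beta,0)\}+E\{\delta_\beta I(\mathcal D=-1)\}\ge\nu+E\{\delta_\beta I(\mathcal D=-1)\}. \tag{A4}
$$

### Proof of Theorem 2

*Upper bound.* Regard $g_i=(g_{j,i})_j$ as an element of $\mathcal H^{2m+1}$. The increment in Step 3 has norm at most 3, so one query gives its mean $\bar g_i$ to within $3/n$. Step 2 ensures $\langle g_{i-1},\bar g_i\rangle\le0$. Hence $\|g_i\|\le(\|g_{i-1}\|^2+9)^{1/2}+3/n$, and by induction $\|g_n\|\le3n^{1/2}+3$. Thus $\|\sum_i\bar g_i\|\le3n^{1/2}+6\le4n^{1/2}$ for $n\ge36$. This replaces (A1) in the proof of (4), with $b=0$ and $\sigma=2$. Multiplicative constants are absorbed because $\Gamma_n\to\infty$ uniformly in $\kappa\le\kappa_0$.

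*Lower bound.* First suppose that $\log(1/\rho)\ge\log n$, so that $\Gamma_n=\log n$. Take $X\equiv1$ and $\delta\equiv\pm n^{-\alpha}/4$. By (A2), the means under $\delta\equiv0$ are admissible answers for both trials. One of them then has expected regret at least $n^{-\alpha}/8$.

Otherwise, use the family above with the least $r$ for which $N\ge3\alpha\log_2n+2$. Since $N=\ell r^2/512$ and $\kappa\le\kappa_0$,
$$
k\le2048\,\ell+\{512\,\ell(3\alpha\log_2n+2)\}^{1/2}=O(\Gamma_n).
$$

We use the orthogonality argument of Blum et al. (1994). Fix the internal randomness of the method, and answer each query with its mean under the constant effect $\delta\equiv s$. This determines the queries and the output $\mathcal D$. By (A2) and Bessel's inequality, applied in each coordinate of the Hilbert space,
$$
\sum_\beta\|E_{\delta_\beta}(\varphi)-E_s(\varphi)\|^2\le64s^2\le1 .
$$
So all the answers are admissible for all but at most $n^{3\alpha}$ values of $\beta$. Bessel's inequality also shows that $|E\{\psi_\beta I(\mathcal D=-1)\}|\le2^{-k-2}$ for all but at most $2^{2k+8}$ values.

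Since $2^N\ge4n^{3\alpha}$ and $N\ge4k$, at least half of all $\beta$ have both properties. For these, (A4) gives $\mathcal R_\beta(\mathcal D)\ge\nu-s2^{-k-2}=\nu/2$.

For trial $\beta$, let the answer to $\varphi$ be $E_s(\varphi)$ whenever this is admissible, and the true mean otherwise. Averaging over $\beta$ and the internal randomness shows that some trial has expected regret at least $\nu/4\ge\exp(-c'\Gamma_n)$. ∎

### Proof of Theorem 3

Here $\ell$ is fixed. By appending independent uniform coordinates to $\xi$, we may assume that the parity dimension has the form $N=\ell r^2/512$; this enlarges it by at most a constant factor. Then $k=O(N^{1/2})$. Draw the matrices $B_i$ at random, so that (A3) holds with probability at least $1-2^{-3k}$. The function $v$ of Lemma A1 can be found by linear programming in time $2^{O(k)}$.

We convert a parity observation $(\xi,y)$ into factor values and a label $y'$, choosing one of the following branches independently of $(\xi,y)$.

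(i) With probability $2s$, draw the factors uniformly and put $y'=1$.

(ii) For each $I$ with $|I|>k_0$, with probability $4s|\hat\psi_I|$, draw the factors uniformly subject to $\sum_{i\in I}B_i^{\mathrm T}\xi_i=\xi$, and put $y'=y\operatorname{sign}(\hat\psi_I)\prod_{i\in I}\epsilon_i$.

(iii) Otherwise, draw the factors and $y'$ independently and uniformly.

These probabilities are valid, because $\sum_I|\hat\psi_I|\le4\times2^{k/2}$ and $s\le4^{-k}$. By (A3), the linear map in (ii) is onto. The factors are therefore uniform in every branch, and so are independent of the branch. In (ii),
$$
(-1)^{\xi^{\mathrm T}\beta}\prod_{i\in I}\epsilon_i=\prod_{i\in I}z_i^\beta .
$$
It follows that $E(y'\mid X)=2\delta_\beta(X)$ if the parity is present, and $E(y'\mid X)=2s$ if it is absent.

Draw $A$ uniformly. Set $T=1$ if $Ay'=1$, and draw $T$ uniformly from $(0,1)$ otherwise. The result has law $P_{\delta_\beta}$ in the first case and $P_s$ in the second. Rounding errors in the random draws can be made negligible at polynomial cost.

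Suppose that $n\ge4^k$ and $\varepsilon_n\le\nu/20$, and run the method on $n$ such observations. If the parity is present, Markov's inequality and (A4) show that, with probability at least $0.9$, the output satisfies $E\{y'I(\mathcal D=-1)\}\le-\nu$. If it is absent, this expectation is nonnegative for every rule. A further $O(\nu^{-2})$ observations distinguish the two cases with error probability at most $0.1$.

Thus, for a constant $c_2$, noisy parity can be solved in time $n^{O(1)}$ whenever
$$
n\ge\exp(c_2N^{1/2}),\qquad \varepsilon_n\le\exp(-c_2N^{1/2}).
$$
For (a), take $\log n$ to be a large multiple of $N^{1/2}$. For (b), take $\log n$ to be an arbitrarily small fixed multiple of $N/\log N$. Then $\log n\log\log n$ is of order $N$, and both conditions hold for large $N$. ∎

### Proof of Proposition 1

(a) Let $k=\lceil\log_2n\rceil$, let $z$ be uniform on $\{-1,1\}^{4k}$, and let $X$ be the unit vector with entries $z_iz_j/(4k)$. For a set $I$ of $2k$ coordinates, put $J=\sum_{i\in I}z_i/2$ and $\chi=(-1)^J$. Then $\operatorname{pr}(J=0)\ge(4k)^{-1/2}$.

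The functions $\chi$ for different $I$ are orthonormal with mean zero, and there are at least $n$ of them. By Bessel's inequality, we can choose $I$ with $\|E\{\chi K_n(X,\cdot)\}\|\le n^{-1/2}$. With $s=(32k^2)^{-1}$ and $\varepsilon=\rho/6$, define
$$
\delta^-=s(J^2-\varepsilon),\qquad \delta^+=s(J^2-2\varepsilon+3\varepsilon\chi).
$$
The functions $s(J^2\pm\varepsilon)$ are linear in $X$, with coefficient norm at most $3sk^2\le1$. Also $\delta^+/\{s(J^2+\varepsilon)\}\in[1-\rho,1]$. Hence both $P_{\delta^-}$ and $P_{\delta^+}$ lie in $\mathcal P(\kappa)$. On $\{J=0\}$, $\delta^\pm=\pm s\varepsilon$.

Let $\mathcal F$ consist of the functions $f_0+g$ with $|f_0|$ and $\|g\|$ at most $10n^{(1-\alpha)/2}$. On $\mathcal F$ we have $|E(\chi f)|=O(n^{-\alpha/2})$. By symmetrization and contraction, for any loss that is bounded at $f=0$ and uniformly Lipschitz in $f(X)$, the expected supremum over $\mathcal F$ of the difference between empirical and population means is also $O(n^{-\alpha/2})$.

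Consider the hinge loss under $P_{\delta^-}$. Comparison with $f=0$ gives $\lambda_n\|\hat g\|^2\le2$. If $|\hat f_0|>1+\|\hat g\|$, reducing it to that value preserves the rule and does not increase the loss. So we may assume that $\hat f\in\mathcal F$. Comparison with $f=1$ shows that the population hinge risk $\mathcal L$ satisfies $E\{\mathcal L(\hat f)\}-\mathcal L(1)\le O(n^{-\alpha/2})$.

Now $\delta^-=\delta_0-3s\varepsilon\chi$, where $\delta_0=\delta^++s\varepsilon\in[2s\varepsilon,1/2]$. Also $E(T\mid A=1,X)\ge1/2$. Thus, for $f\in\mathcal F$,
$$
\begin{aligned}
\mathcal L(f)-\mathcal L(1)&\ge E\{\delta^-(1-f)\}+\tfrac12E\{\max(f-1,0)\}\\
&\ge E\{\delta_0\max(1-f,0)\}-O(n^{-\alpha/2})\\
&\ge2s\varepsilon\operatorname{pr}(f\le0)-O(n^{-\alpha/2}).
\end{aligned}
$$
Hence $\operatorname{pr}\{\hat f(X)\le0\}=o(k^{-1/2})$, and the expected regret is at least $s\varepsilon\{(4k)^{-1/2}-o(k^{-1/2})\}$.

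For least squares, couple the two trials so that they share covariates, and let $\hat f^\pm$ be the fits. By linearity, $\hat e=\hat f^+-\hat f^-+s\varepsilon$ is the fit to the response $W=Z^+-Z^-+s\varepsilon$. Here $|W|\le5$ and $E(W\mid X)=3s\varepsilon\chi$. Comparison with zero and the normal equation for the intercept give $\hat e\in\mathcal F$ and $\mathbb P_n\hat e^2\le2\mathbb P_n(W\hat e)$. Therefore $E(\mathbb P_n\hat e^2)=O(n^{-\alpha/2})$ and $E|\hat e(X)|=O(n^{-\alpha/4})$.

If both rules are correct at a point with $J=0$, then $\hat e\ge s\varepsilon$ there. This event has probability $o(k^{-1/2})$. The two expected regrets therefore sum to at least $s\varepsilon\{(4k)^{-1/2}-o(k^{-1/2})\}$, which proves (a).

(b) Put $\Omega(\vartheta)=E|\delta(X)|-E\{\delta(X)\phi_\gamma(\vartheta^{\mathrm T}X)\}$. The regret of the rule with coefficient $\vartheta$ is at most $\Omega(\vartheta)$, and Assumption 2 gives $\Omega(\theta)\le\gamma$. By symmetrization and contraction, the empirical criterion has expected uniform error $O(\gamma^{-1}n^{-1/2})$ over the unit ball. Its maximizer thus has expected regret $O(\gamma+\gamma^{-1}n^{-1/2})=O(n^{-1/4})$. ∎
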